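\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{\bf Learning a Descent Field: Zeroth-order Distributed Nonconvex Optimization with Polynomially Many Evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far zeroth-order (ZO) distributed nonconvex optimization can be accelerated by changing the direction of descent. The powerball method fixes a new direction in advance, whereas we learn one. Suppose that some unknown member of a known family of $e^H$ vector fields descends the cost. We prove that $\tO(pH)$ function values then give accuracy $\epsilon$ in dimension $p$, with accuracy and conditioning entering only through logarithms. In particular, an unknown convex function composed with an unknown $s$-parameter change of variables is minimized globally from $\tO(p(p+s))$ values. For linear families of polynomial fields we give a polynomial-time method, which covers unknown analytic reparametrizations of the coordinates. With noisy two-point evaluations, $n$ agents reach error $\cO(\sqrt{H/(nT)}+H/T)$. Finally, a nearly linear dependence on $s$ is necessary, and polynomial time is impossible for general families if one-way functions exist.
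\end{abstract}

\section{Introduction}

Consider $n$ agents on a connected graph who cooperate to solve
\begin{equation}\label{eq:problem}
\min_{x\in\R^p} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\E_{\xi_i}[F_i(x,\xi_i)].
\end{equation}
The costs are smooth and nonconvex, and each agent sees only values of its own cost.

Distributed ZO methods reach $\E\|\nabla f\|^2=\cO(\sqrt{p/(nT)})$ in $T$ iterations \cite{yi}. Zhang and Bailey \cite{zb} sought to accelerate them by replacing the gradient with its signed power. This powerball direction comes from flows that converge in finite time \cite{yuan}. The rate stated in \cite{zb} has the same order as before, and Xia and Yuan \cite{xia} have since proved a lower bound of the corresponding order $p\epsilon^{-4}$ for general smooth stochastic problems. We therefore ask which structure allows a better direction of descent to give a real acceleration.

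The benchmark is convex optimization, where $\tO(p^2)$ exact values suffice \cite{protasov}. This is optimal for deterministic methods on nonsmooth convex costs \cite{kerger}. Logarithmic dependence on $1/\epsilon$ extends to star-convex functions \cite{lv} and to geodesically convex functions on a known Hadamard manifold \cite{rusciano,cmb}. In these cases the geometry is given. In \emph{hidden convex} problems it is not: $f=h\circ\Psi$ with $h$ convex and both $h$ and $\Psi$ unknown. For such problems, Fatkhullin, He and Hu \cite{fhh} use $\tO(\epsilon^{-1})$ exact or $\tO(\epsilon^{-3})$ stochastic gradients. A bound of $\tO(\epsilon^{-2})$ stochastic subgradients is reported in \cite{longtails} when $\Psi$ has a Lipschitz Jacobian. These bounds are polynomial in $1/\epsilon$ and in the distortion of $\Psi$.

We show that the number of evaluations is controlled by the description length of a \emph{vector field} that descends $f$. The cost itself need not have a short description. Our contributions are as follows.
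\begin{enumerate}
\item If one of $e^H$ given fields descends $f$, then $\tO(pH)$ exact values suffice (Theorem~\ref{thm:exact}). Hidden convex problems with an unknown $s$-parameter map are solved globally from $\tO(p(p+s))$ values (Corollary~\ref{cor:hidden}). For $s=\cO(p)$ this is the convex bound up to logarithms. To our knowledge it is the first bound for these problems that is polynomial in $p$, $s$ and $\log(1/\epsilon)$.
\item Under the noise assumptions of \cite{zb}, two evaluations per agent and iteration give error $\cO(\sqrt{H/(nT)}+H/T)$ (Theorem~\ref{thm:stoch}). For black-box models with finitely many parameters, the leading term in $\E\|\nabla f\|$ improves from order $(nT)^{-1/4}$ to $\tO((nT)^{-1/2})$.
\item For linear families of polynomial fields, the running time is polynomial as well (Theorem~\ref{thm:poly}). This covers $h(\psi_1(x_1),\dots,\psi_p(x_p))$ with unknown convex $h$ and unknown analytic $\psi_j$ (Corollary~\ref{cor:warp}).
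\item The dependence on $s$ is optimal up to logarithms. If one-way functions exist, some hidden convex problems need only polynomially many evaluations but admit no polynomial-time algorithm (Theorem~\ref{thm:lower}).
\end{enumerate}
Theorems~\ref{thm:exact} and~\ref{thm:stoch} count evaluations and allow unrestricted computation between them.

The main observation is that a \emph{candidate} field can be followed without evaluating $f$. We follow a mixture of the candidates for an exponentially long time. Since $f$ is bounded below, the mixture must fail to descend somewhere on its path, and bisection finds such a point. There, polylogarithmically many finite differences refute a fraction $\Omega(1/p)$ of the candidates.

Several ingredients have precedents. Learning or cutting in a space of maps underlies $\Phi$-regret minimization and correlated equilibria \cite{ggm08,pr,evi}, and vector fields play this role in \cite{ahunbay}. Averaging along an orbit replaces a fixed point in \cite{zafs}, and sampling along a path is used for nonconvex optimization in \cite{cmo}. Halving solves total search problems when the whole instance has a short description \cite{kny}; here only a descent field needs one. Cutting planes are used for the converse task, learning a Lyapunov function for given dynamics, in \cite{rs}. Radial isotropy on a dense subspace comes from point location \cite{hklm}, and our multiplicative update uses Catoni's function \cite{catoni}.

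Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:alg} presents and analyzes the algorithms. Section~\ref{sec:app} gives applications, Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:concl} concludes.

\noindent{\bf Notations}: $\|\cdot\|$ is the Euclidean or spectral norm, $[n]=\{1,\dots,n\}$, and $e_j$ is the $j$th coordinate vector. $J^+$ is the pseudoinverse of a matrix $J$. The symbol $\tO$ hides polylogarithmic factors in all parameters, including $1/\epsilon$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Network and Oracles}

In the \emph{exact} model, agent $i$ evaluates $f_i$ in real arithmetic. In the \emph{stochastic} model, it draws a fresh $\xi_i$ and evaluates $F_i(\cdot,\xi_i)$ at two points. The agents share a random seed and average along a spanning tree. One average takes a number of communication rounds proportional to the graph diameter. All agents therefore hold the same state, and one value of $f$ costs one exact evaluation per agent.

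\subsection{Assumptions}

\begin{assumption}\label{as:smooth}
The gradient of $f$ is $L$-Lipschitz on $\R^p$.
\end{assumption}

\begin{assumption}\label{as:box}
A point $x^0$ and a closed cube $\cX$ of diameter $R$ are known, with $\{x:f(x)\le f(x^0)\}\subseteq\cX$.
\end{assumption}

Hence $f$ attains its minimum $f^*$ at some $x^*\in\cX$, and
\begin{equation}\label{eq:basic}
f(x^0)-f^*\le LR^2/2,\qquad \|\nabla f(x)\|\le LR\quad\text{for }x\in\cX.
\end{equation}
The next assumption is used only in the stochastic model.

\begin{assumption}\label{as:noise}
Each $\nabla F_i(\cdot,\xi_i)$ is $L$-Lipschitz and has mean $\nabla f_i$. On $\cX$ we have $\E\|\nabla F_i-\nabla f_i\|^2\le\sigma_1^2$ and $\|\nabla f_i-\nabla f\|^2\le\sigma_2^2$. We write $\bar\sigma^2=\sigma_1^2+\sigma_2^2$.
\end{assumption}

\subsection{Descent Fields}

A \emph{field} is a Borel map $\cX\to\R^p$. Let $\cE:\cX\to[0,\infty)$ be a continuous measure of error, such as $f-f^*$ or $\|\nabla f\|$.

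\begin{definition}
A field $V$ is an \emph{$\epsilon$-descent field} for $\cE$ if
\begin{equation}\label{eq:descent}
\ip{\nabla f(x)}{V(x)}\le-\cE(x)+\epsilon\qquad\text{for all }x\in\cX.
\end{equation}
\end{definition}

For convex $f$, the field $x^*-x$ satisfies \eqref{eq:descent} with $\cE=f-f^*$. The powerball field $-\sigma(\nabla f,\gamma)$, where $\sigma(z,\gamma)=\operatorname{sgn}(z)|z|^\gamma$ acts coordinatewise, satisfies it with $\cE=\|\nabla f\|_{1+\gamma}^{1+\gamma}$. We impose \eqref{eq:descent} only on the average cost $f$.

\begin{remark}
Applying $\sigma$ to each local gradient need not give a descent field. In fact, Theorem~1 of \cite{zb} fails as stated for $\gamma<1$. Take $p=1$, central differences, and $F_i=(x-a_i)^2/2$ with $(a_1,a_2,a_3)=(0,0,1)$. Its gradient and consensus bounds would force the expected time average of $\frac13\sum_i\sigma(x_{i,k}-a_i,\gamma)$ to converge to $3^{-1-\gamma}(2-2^\gamma)>0$. Its step size satisfies $\eta T\to\infty$, so $\E\bar x_T\to-\infty$. This contradicts its bound $\E f(\bar x_T)=\cO(1)$. We do not use that theorem.
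\end{remark}

\subsection{Known Tools}

\begin{fact}[Radial isotropy \cite{kt}]\label{f:tyler}
Let $v_1,\dots,v_N$ be nonzero vectors in a $d$-dimensional space $W$. Suppose every proper nonzero subspace $W'$ contains fewer than $N\dim W'/d$ of them. Then there is an invertible linear map $P:W\to\R^d$ such that the vectors $u_i=Pv_i/\|Pv_i\|$ satisfy $\frac1N\sum_iu_iu_i^\top=I/d$.
\end{fact}

\begin{fact}[$M^*$ bound {\cite[Theorem 9.4.2]{vershynin}}]\label{f:mstar}
Let $Z\subset\R^d$ be bounded, and let $w=\E\sup_{z\in Z}\ip{g}{z}$ for a standard Gaussian vector $g$. For every $q\ge1$, some subspace of codimension at most $q$ meets $Z$ in a set of diameter $\cO(w/\sqrt q)$.
\end{fact}

\begin{fact}[Cutting planes \cite{vaidya}]\label{f:vaidya}
Suppose an unknown ball of radius $\varrho$ lies in $[-1,1]^N$, and each query outside it is answered by a separating hyperplane. Then a point of the ball can be reached with $\cO(N\ln(2N/\varrho))$ queries and a number of arithmetic operations polynomial in $N$ and $\ln(1/\varrho)$.
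\end{fact}

\section{Algorithms}\label{sec:alg}

\subsection{Algorithm Description}

Let $\cV$ be a known finite family of fields, all bounded in norm by $B$, and let $H\ge\max\{1,\ln|\cV|\}$. Put
\[
\tau=\frac{\epsilon}{2LB^2},\qquad \bar M=\Big\lceil\frac{2LR^2}{\epsilon\tau}\Big\rceil .
\]
The \emph{path} of a field $U$ is the sequence $y_0=x^0$, $y_{j+1}=y_j+\tau U(y_j)$. It stops at the first index $M$ such that $y_M\notin\cX$ or $M=\bar M$. Computing it requires no evaluation of $f$. For $0\le a<b\le M$, define the slope
\[
S(a,b)=\frac{f(y_b)-f(y_a)}{\tau(b-a)} .
\]

Algorithm~\ref{alg:exact} uses the weights and the test of Lemma~\ref{lem:test} below. The test measures linear functionals of the vector $(\nabla f(x),\epsilon)\in\R^{p+1}$. Once $f(x)$ is known, each measurement costs one value of $f$ and can be made as accurate as desired, because
\[
\Big|\frac{f(x+\delta z)-f(x)}{\delta}-\ip{\nabla f(x)}{z}\Big|\le\frac{L\delta\|z\|^2}{2}.
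\]

\begin{algorithm}[ht]
\caption{Field elimination with exact values}\label{alg:exact}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $\cV_0=\cV$, horizon $T$, confidence parameter $\ell$.
\FOR{$t=0,\dots,T-1$, as long as $\cV_t\ne\emptyset$}
\STATE Let $\lambda_V(x)$ be the weights that Lemma~\ref{lem:test} assigns to the vectors $(V(x),1)$, $V\in\cV_t$.
\STATE Compute the path of $U_t(x)=\sum_{V\in\cV_t}\lambda_V(x)V(x)$, and set $(a,b)=(0,M)$.
\WHILE{$b>a+1$}
\STATE Let $c=\lfloor(a+b)/2\rfloor$. Replace $(a,b)$ by whichever of $(a,c)$ and $(c,b)$ has the larger slope.
\ENDWHILE
\STATE Set $x_t=y_a$. Run the test on $(\nabla f(x_t),\epsilon)$ with the vectors $(V(x_t),1)$, $V\in\cV_t$.
\STATE Delete the fields it returns to obtain $\cV_{t+1}$.
\ENDFOR
\STATE \textbf{Output}: $\{x_t\}$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Field weighting with stochastic values}\label{alg:stoch}
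\begin{algorithmic}[1]
\STATE \textbf{Input}: horizon $T$, step size $\eta$, $\delta=2\epsilon/(LBp^{3/2})$, and $w_0(V)=1$ for all $V\in\cV$.
\FOR{$t=0,\dots,T-1$}
\STATE Compute the path of $U_t=\sum_Vw_t(V)V/\sum_Vw_t(V)$.
\STATE Set $x_t=y_j$, with $j$ uniform in $\{0,\dots,M-1\}$.
\STATE Each agent $i$ independently draws $\xi_i$ and a uniform $u_i\in\{-1,1\}^p$.
\STATE Compute $g_t=\frac1{n\delta}\sum_i\big(F_i(x_t+\delta u_i,\xi_i)-F_i(x_t,\xi_i)\big)u_i$.
\STATE Set $w_{t+1}(V)=w_t(V)(1+z+z^2/2)$, where $z=-\eta\ip{g_t}{V(x_t)}$.
\ENDFOR
\STATE \textbf{Output}: $\{x_t\}$.
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis}

\begin{theorem}\label{thm:exact}
Let Assumptions~\ref{as:smooth} and~\ref{as:box} hold, and let $\cV$ contain an $\epsilon$-descent field for $\cE$. Given $\alpha\in(0,1)$, run Algorithm~\ref{alg:exact} with
\[
T=\lceil10(p+1)(H+\ln(2/\alpha))\rceil,\qquad \ell=\ln(2T/\alpha).
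\]
Then $\min_t\cE(x_t)\le2\epsilon$ with probability at least $1-\alpha$. The expected number of evaluations per agent is
\[
\cO\big(T\ln(2+LRB/\epsilon)+T\ell\ln(2p)\big)=\tO(pH).
\]
\end{theorem}

\begin{theorem}\label{thm:stoch}
Let Assumptions~\ref{as:smooth}--\ref{as:noise} hold, and let $\cV$ contain an $\epsilon$-descent field for $\cE$. Suppose that $\|\nabla f\|^2\le A\cE$ on $\cX$ and that $\epsilon\le AB^2$. With $\eta=\min\{1/(16AB^2),\sqrt{nH/(6B^2\bar\sigma^2T)}\}$, Algorithm~\ref{alg:stoch} satisfies
\[
\frac1T\sum_{t=0}^{T-1}\E[\cE(x_t)]\le10B\bar\sigma\sqrt{\frac{H}{nT}}+\frac{32AB^2H}{T}+8\epsilon .
\]
\end{theorem}

For the third result, let $E_1,\dots,E_N$ be explicitly given real polynomial fields, and put $V_c=\sum_lc_lE_l$ for $c\in\R^N$. Let $0<r\le R\le B$ be such that $\|V_c(z)\|\le B\|c\|$ for every $z\in\mathbb{C}^p$ within distance $r$ of $\cX$.

\begin{theorem}\label{thm:poly}
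Let Assumptions~\ref{as:smooth} and~\ref{as:box} hold, and let $\epsilon\le LR^2$. Suppose some $V_{c^*}$ with $\|c^*\|\le1/2$ is an $\epsilon$-descent field for $f-f^*$. Put $\Lambda=\ln(3NpLR^2B/(\epsilon r))$. Then a deterministic algorithm finds $x$ with $f(x)\le f^*+3\epsilon$ from $\cO(N\Lambda(p+\Lambda))$ exact evaluations per agent. The number of arithmetic operations and exponentials it computes is polynomial in $p$, $\Lambda$, $B/r$ and the size of the list $E_1,\dots,E_N$.
\end{theorem}

The first two theorems rest on the following lemmas.

\begin{lemma}\label{lem:path}
The path of any field $U$ with $\|U\|\le B$ satisfies $S(0,M)\ge-\epsilon/4$ and
\[
\big|S(j,j+1)-\ip{\nabla f(y_j)}{U(y_j)}\big|\le\epsilon/4\qquad(0\le j<M).
\]
\end{lemma}

\begin{proof}
If $y_M\notin\cX$, then $f(y_M)>f(y_0)$ by Assumption~\ref{as:box}. Otherwise $M=\bar M$, and \eqref{eq:basic} gives $S(0,M)\ge-LR^2/(2\tau\bar M)\ge-\epsilon/4$. By smoothness, the second quantity is at most $L\tau B^2/2=\epsilon/4$.
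\end{proof}

\begin{lemma}\label{lem:test}
Let $v_1,\dots,v_N\in\R^{p+1}$ be nonzero, and let $\ell\ge\ln(2p+2)$. There are weights $\lambda_i\ge0$ of sum one, depending only on these vectors, and a randomized test with the following property. Let $\zeta\in\R^{p+1}$ be an unknown vector with $\sum_i\lambda_i\ip{\zeta}{v_i}\ge\epsilon/2$, whose linear functionals can be measured to any prescribed positive accuracy. The test makes $\cO(\ell\ln(2p))$ measurements in expectation and returns a set $\mathcal I\subseteq[N]$ such that
\begin{enumerate}
\item[(i)] $\Pr(i\in\mathcal I)\le e^{-\ell}$ whenever $\ip{\zeta}{v_i}<0$;
\item[(ii)] $\E|\mathcal I|\ge N/(10(p+1))$.
\end{enumerate}
\end{lemma}

\begin{proof}
See the appendix.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The slope $S(a,b)$ is a convex combination of $S(a,c)$ and $S(c,b)$, so bisection never decreases it. By Lemma~\ref{lem:path}, the point $x_t\in\cX$ satisfies $\ip{\nabla f(x_t)}{U_t(x_t)}\ge-\epsilon/2$. This is the hypothesis of Lemma~\ref{lem:test} for $\zeta=(\nabla f(x_t),\epsilon)$.

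By part (ii), the expected number of fields left at the end is at most $e^{H-T/(10(p+1))}\le\alpha/2$. So with probability at least $1-\alpha/2$ every field is deleted, including the descent field $V^*$.

If $\cE(x_t)>2\epsilon$, then \eqref{eq:descent} gives $\ip{\nabla f(x_t)}{V^*(x_t)}+\epsilon<0$. By part (i), the probability that $V^*$ is deleted at such an iteration is at most $Te^{-\ell}=\alpha/2$. This proves the first claim. Each iteration uses at most $\lceil\log_2\bar M\rceil+2$ values for bisection, plus those of the test.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stoch}]
Write $g_t=\frac1n\sum_i\ip{\nabla F_i(x_t,\xi_i)}{u_i}u_i+d_t$. Smoothness gives $\|d_t\|\le L\delta p^{3/2}/2=\epsilon/B$. For fixed vectors $a$ and $v$ we have $\E[\ip{a}{u_i}^2\ip{u_i}{v}^2]\le3\|a\|^2\|v\|^2$. Also, $\frac1n\sum_i\E\|\nabla F_i\|^2\le\|\nabla f\|^2+\bar\sigma^2$.

Condition on the past and on $x_t$, and let $\|v\|\le B$. Independence across agents gives
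\begin{align*}
|\E\ip{g_t}{v}-\ip{\nabla f(x_t)}{v}|&\le\epsilon,\\
\E\ip{g_t}{v}^2&\le2B^2\Big(\|\nabla f(x_t)\|^2+\frac3n\big(\|\nabla f(x_t)\|^2+\bar\sigma^2\big)\Big)+2\epsilon^2 .
\end{align*}
The expectation of the last bound is at most $\nu_t:=8AB^2\E[\cE(x_t)]+6B^2\bar\sigma^2/n+2\epsilon^2$.

Let $W_t=\sum_Vw_t(V)$. Averaging Lemma~\ref{lem:path} over the random index $j$ gives $\E\ip{\nabla f(x_t)}{U_t(x_t)}\ge-\epsilon/2$. Using $\ln(1+y)\le y$, we obtain
\[
\E\ln(W_{t+1}/W_t)\le\tfrac32\eta\epsilon+\tfrac12\eta^2\nu_t .
\]
Next, $(1+z+z^2/2)(1-z+z^2/2)\ge1$ implies $\ln(1+z+z^2/2)\ge z-z^2/2$. Hence the descent field $V^*$ satisfies
\[
\E\ln\big(w_{t+1}(V^*)/w_t(V^*)\big)\ge\eta\big(\E[\cE(x_t)]-2\epsilon\big)-\tfrac12\eta^2\nu_t .
\]
Sum both inequalities over $t$, and use $w_T(V^*)\le W_T$ and $\ln W_0\le H$. With $\bar\cE=\frac1T\sum_t\E[\cE(x_t)]$, this gives
\[
\bar\cE\le\frac{H}{\eta T}+\frac72\epsilon+\eta\Big(8AB^2\bar\cE+\frac{6B^2\bar\sigma^2}{n}+2\epsilon^2\Big).
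\]
Since $8\eta AB^2\le1/2$ and $2\eta\epsilon\le1/8$, we get $\bar\cE\le2H/(\eta T)+12\eta B^2\bar\sigma^2/n+8\epsilon$. Substituting $\eta$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
We run the method of Fact~\ref{f:vaidya} on the coefficient vector $c$, with $\varrho=\epsilon/(4BLR)\le1/4$. A query with $\|c\|>1$ is separated from the unit ball directly. A query with $\|c\|\le1$ is answered in three steps.

\emph{(i) Following the field.} A solution of $\dot y=V_c(y)$ that starts in $\cX$ is holomorphic for $|t|<r/B$, and $\|\dot y\|\le B$ there. Let $q\ge1$. By Cauchy's estimates, on $[0,r/(4B)]$ its Taylor polynomial of degree $q$ has error at most $r4^{-q}/3$ in value and $4B4^{-q}/3$ in derivative. Moreover, $V_c$ is $(2B/r)$-Lipschitz within distance $r/2$ of $\cX$.

Starting at $x^0$, concatenate such Taylor polynomials. Stop at time $2\ln(2LR^2/\epsilon)$, or earlier at the first breakpoint outside $\cX$. The resulting curve $y:[0,t_1]\to\R^p$ satisfies
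\[
\|\dot y\|\le2B,\qquad\|\dot y-V_c(y)\|\le2B4^{-q}.
\]
It has $\cO(\Lambda B/r)$ pieces, each computed by $q$ Picard iterations on truncated power series.

\emph{(ii) Finding a point of slow descent.} Put $m=\min\{f(x^0),f(y(t_1))\}$ and
\[
\beta(t)=m-\epsilon+(f(x^0)-m+\epsilon)e^{-t/2}.
\]
Then $f(y(0))=\beta(0)$. We claim that $f(y(t_1))>\beta(t_1)$. If the curve stopped early, then $f(y(t_1))>f(x^0)\ge\beta(t_1)$. Otherwise \eqref{eq:basic} gives $\beta(t_1)\le m-\epsilon/4$.

For any $\tau'>0$, bisection therefore finds $t<t'\le t+\tau'$ with $f(y(t))\le\beta(t)$ and $f(y(t'))>\beta(t')$. The point $x=y(t)$ lies in $\cX$, because $\beta(t)\le f(x^0)$. On $[t,t']$ we have
\[
\|\dot y-V_c(x)\|\le2B4^{-q}+4B^2\tau'/r,\qquad\|\nabla f(y)-\nabla f(x)\|\le2LB\tau',\qquad|\beta'|\le LR^2 .
\]
So we can fix $q$ and $\ln(1/\tau')$ of order $\Lambda$ such that
\[
\Big|\frac{f(y(t'))-f(x)}{t'-t}-\ip{\nabla f(x)}{V_c(x)}\Big|\le\frac\epsilon8,\qquad|f(y(t'))-f(x)|+|\beta(t')-\beta(t)|\le\frac\epsilon8 .
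\]
Let $u=\beta(t)-m+\epsilon>0$. The function $\beta$ is convex and $\beta'(t)=-u/2$. It follows that
\begin{equation}\label{eq:slow}
\ip{\nabla f(x)}{V_c(x)}\ge-u/2-\epsilon/8,\qquad f(x)\ge\beta(t)-\epsilon/8 .
\end{equation}

\emph{(iii) Cutting.} Use $p$ coordinate differences to compute $g$ with $\|g-\nabla f(x)\|\le\epsilon/(8B)$. Return the cut
\begin{equation}\label{eq:cut}
\{c':\ip{g}{V_{c'}(x)-V_c(x)}<0\},
\end{equation}
which is linear in $c'$. If it is empty, stop.

Suppose $m>f^*+3\epsilon$. Then \eqref{eq:slow} gives $f(x)-f^*>u+15\epsilon/8$, so $\ip{\nabla f(x)}{V_{c^*}(x)}<-u-7\epsilon/8$ by \eqref{eq:descent}. Hence
\[
\ip{\nabla f(x)}{V_{c^*}(x)-V_c(x)}<-3\epsilon/4 .
\]
Moving $c^*$ by at most $\varrho$ changes the left side by at most $\epsilon/4$. So does replacing $\nabla f(x)$ by $g$. Thus \eqref{eq:cut} contains the ball of radius $\varrho$ around $c^*$, and it excludes $c$.

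By Fact~\ref{f:vaidya}, this cannot happen at each of the first $\cO(N\Lambda)$ queries. Some query therefore has $m\le f^*+3\epsilon$, and we output the best point evaluated. Each query uses $\cO(p+\Lambda)$ values.
\end{proof}

\section{Applications}\label{sec:app}

In this section Assumptions~\ref{as:smooth} and~\ref{as:box} hold, as does Assumption~\ref{as:noise} in the stochastic statements. The set $\Theta$ is a known subset of the unit ball of $\R^s$, and $K\ge1$.

\subsection{Hidden Convexity}

Let $\{\Psi_\theta:\theta\in\Theta\}$ be a known family of $C^1$ maps $\cX\to\R^m$, where $m\le p$. Assume that their Jacobians $J_\theta(x)$ have all $m$ singular values in $[1/K,K]$, and that
\[
\|J_\theta(x)-J_{\theta'}(x)\|\le K\|\theta-\theta'\| .
\]
Examples are polynomial maps with unknown coefficients and smooth networks with unknown weights, restricted to parameters with full-rank Jacobians.

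\begin{corollary}\label{cor:hidden}
Let $f=h\circ\Psi_\theta$ on $\cX$, where $\theta\in\Theta$ and the differentiable convex function $h$ are unknown.
\begin{enumerate}
\item[(a)] For $\epsilon\le LR^2$, a point with $f(x)\le f^*+2\epsilon$ is found with probability at least $0.99$. The expected number of exact evaluations is
\[
\cO\big(p(p+s)\ln^3(2psKLR^2/\epsilon)\big).
\]
\item[(b)] In the stochastic model, with $H=(p+s)\ln(9K^4T)$,
\[
\frac1T\sum_{t=0}^{T-1}\E[f(x_t)]-f^*=\cO\Big(K^2R\bar\sigma\sqrt{\frac H{nT}}+\frac{K^4LR^2H}{T}\Big).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\rho=\epsilon/(3K^4LR^2)$. For $\theta'$ in a $\rho$-net of $\Theta$ and $z$ in a $\rho R$-net of $\cX$, put
\[
V_{\theta',z}(x)=J_{\theta'}(x)^+\big(\Psi_{\theta'}(z)-\Psi_{\theta'}(x)\big).
\]
There are at most $(3/\rho)^{p+s}$ such fields, each bounded by $B=K^2R$. Let $V$ be the one whose indices approximate $(\theta,x^*)$. Since $J_{\theta'}J_{\theta'}^+=I$, we have
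\[
J_\theta(x)V(x)=\Psi_{\theta'}(z)-\Psi_{\theta'}(x)+(J_\theta-J_{\theta'})(x)V(x)=\Psi_\theta(x^*)-\Psi_\theta(x)+d,
\]
where $\|d\|\le K\rho R+K\rho R+K^3\rho R\le3K^3\rho R$. The vector $a=\nabla h(\Psi_\theta(x))$ satisfies $\|a\|\le K\|\nabla f(x)\|\le KLR$. By convexity of $h$,
\[
\ip{\nabla f(x)}{V(x)}=\ip{a}{\Psi_\theta(x^*)-\Psi_\theta(x)+d}\le f^*-f(x)+\epsilon .
\]
For (a), apply Theorem~\ref{thm:exact} and output the $x_t$ of least value. For (b), apply Theorem~\ref{thm:stoch} with $A=2L$ and $\epsilon=LR^2/T$.
\end{proof}

No bound on the curvature of $\Psi_\theta$ is assumed, and in (a) the distortion $K$ may be exponentially large. When $s=\cO(p)$ and $K=\cO(1)$, the leading term in (b) has the order of the minimax two-point rate for convex problems \cite{duchi}, up to a logarithm.

\subsection{Stationary Points of Black-box Models}

The next result allows spurious local minima. Let $\{G_\theta:\theta\in\Theta\}$ be known fields with $\|G_\theta(x)-G_{\theta'}(x)\|\le KLR\|\theta-\theta'\|$. For instance, $G_\theta$ may be the gradient of a smooth loss of a network with unknown weights.

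\begin{corollary}\label{cor:stat}
Suppose that $\|G_\theta-\nabla f\|\le\frac12\|\nabla f\|$ on $\cX$ for some unknown $\theta\in\Theta$. For $\epsilon\le LR$, with probability at least $0.99$, Algorithm~\ref{alg:exact} visits a point with $\|\nabla f\|\le2\epsilon$, using $\tO(ps)$ exact evaluations in expectation. In the stochastic model, with $H=s\ln(36KT)$,
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(x_t)\|=\cO\Big(\bar\sigma\sqrt{\frac{H}{nT}}+\frac{LRH}{T}\Big).
\]
\end{corollary}

\begin{proof}
Use the fields $V=-2G_{\theta'}/\|G_{\theta'}\|$, with $0/0=0$, for $\theta'$ in an $\epsilon/(12KLR)$-net of $\Theta$. Take $\theta'$ nearest to $\theta$. Where $\|\nabla f\|\ge\epsilon/3$, we have $\|G_{\theta'}-\nabla f\|\le\frac34\|\nabla f\|$. The cosine of the angle between these vectors is then at least $\sqrt7/4$, so $\ip{\nabla f}{V}\le-\|\nabla f\|$. Elsewhere, $\ip{\nabla f}{V}\le2\|\nabla f\|\le-\|\nabla f\|+\epsilon$.

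Thus $V$ is an $\epsilon$-descent field for $\|\nabla f\|$, and $B=2$. Apply Theorem~\ref{thm:exact}, and Theorem~\ref{thm:stoch} with $A=LR$ and $\epsilon=LR/T$.
\end{proof}

\subsection{Unknown Analytic Reparametrization of the Coordinates}

For $0<\kappa\le1$, let $\Omega_\kappa\subset\mathbb C$ be the open ellipse with foci $\pm1$ whose semiaxes sum to $1+\kappa$.

\begin{corollary}\label{cor:warp}
Let $f(x)=h(\psi_1(x_1),\dots,\psi_p(x_p))$ on $\cX=[-1,1]^p$, where $h$ is unknown, convex and differentiable. Let each unknown $\psi_j$ be real on $[-1,1]$ and holomorphic on $\Omega_\kappa$, with $1/K\le|\psi_j'|\le K$ there. For $\epsilon\le L$, a point with $f(x)\le f^*+3\epsilon$ is found deterministically from $\tO(p^2/\kappa)$ exact evaluations. The running time is polynomial in $p$, $K$, $1/\kappa$ and $\ln(2L/\epsilon)$.
\end{corollary}

\begin{proof}
Put $v_j(z)=(\psi_j(x_j^*)-\psi_j(z))/\psi_j'(z)$. By convexity of $h$, the field $\sum_jv_j(x_j)e_j$ is a $0$-descent field for $f-f^*$. Each $v_j$ is holomorphic and bounded by $3K^2$ on $\Omega_\kappa$. By \cite[Theorems 8.1 and 8.2]{trefethen}, its Chebyshev coefficients are at most $6K^2$ in absolute value, and truncation at degree $D$ has error at most $6K^2(1+\kappa)^{-D}/\kappa$ on $[-1,1]$. By \eqref{eq:basic}, truncating at $D=\cO(\kappa^{-1}\ln(2pKL/(\kappa\epsilon)))$ gives an $\epsilon$-descent field.

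Let $N=p(D+1)$. Take as the list $E_l$ the fields $12K^2\sqrt N\,\mathsf T_d(x_j)e_j$ for $0\le d\le D$ and $j\in[p]$, where $\mathsf T_d$ is the Chebyshev polynomial. Then $\|c^*\|\le1/2$. Markov's inequality gives $|\mathsf T_d^{(k)}|\le D^{2k}$ on $[-1,1]$, so $|\mathsf T_d|\le3$ within distance $r=D^{-2}$ of this interval. Theorem~\ref{thm:poly} now applies with $B=36K^2N$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
For all large $p$ there are families as in Corollary~\ref{cor:hidden}, with $K=2$, a fixed known $h$, and an accuracy $\epsilon$ satisfying $\ln(LR^2/\epsilon)=\cO(p^3)$, for which the following hold. Here $\theta$ is uniform on a finite set $\Theta$, and a query returns both $f(x)$ and $\nabla f(x)$.
\begin{enumerate}
\item[(a)] For a family with $s=\cO(p^52^p)$, every randomized algorithm with at most $2^p-2$ queries finds an $\epsilon$-minimizer with probability at most $9p2^{-p}$.
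\item[(b)] If one-way functions exist, there is a polynomial-time computable family with $s=p$ on which every probabilistic polynomial-time Turing machine finds an $\epsilon$-minimizer with negligible probability.
\end{enumerate}
\end{theorem}

In (a), $\Omega(s/\ln^5s)$ queries are thus necessary, while Corollary~\ref{cor:hidden} uses $s$ times a power of $\ln s$. In (b), the same corollary uses polynomially many.

\begin{proof}
We first construct a fully random instance and then reduce its randomness.

\emph{(i) The map.} Let $\rho=4^{-p}$, and put $l_k=\rho^{3k-2}$, $a_k=\rho^{3k-1}$ and $b_k=\rho^{3k}$. Fix a $1$-periodic $C^2$ function $\omega:\R\to[0,1]$ that is piecewise polynomial with rational data. We require that it vanishes near the integers, equals $1$ at distance at least $1/(2p+2)$ from them, and has $|\omega'|=\cO(p)$ and $|\omega''|=\cO(p^2)$. For $k\in[p]$, define
\[
\phi_k(x)=a_k\sum_{g=0}^p\chi_{k,g,\lfloor u^g\rfloor}\prod_{i=1}^p\omega(u^g_i),\qquad u^g=\frac{x}{l_k}-\frac{g}{p+1}\mathbf 1 .
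\]
Each coefficient $\chi$ belongs to a cubical cell of side $l_k$. The coefficients of cells that meet $[-1,1]^p$ are independent and uniform on $\{0,\rho,\dots,1-\rho\}$. All others are zero.

The value and gradient of $\phi_k$ at a point involve only $p+1$ coefficients. For each $i$, at most one $g$ has $\omega(u_i^g)\ne1$. So at least one of these coefficients is multiplied by exactly $a_k$.

Let $\Psi(x)=x-\phi(x)$. The partial derivatives of $\phi_k$ are $\cO(p^2\rho)$. Hence $\Psi$ is a diffeomorphism of $\R^p$ whose Jacobian is within $\cO(p^3\rho)$ of $I$. Each component $\Psi_k$ is $2$-Lipschitz for $\|\cdot\|_\infty$.

\emph{(ii) The convex function.} Let $c_p=1$, $c_{k-1}=c_kb_k/2$ and $\epsilon=c_0=2^{-\Theta(p^3)}$. Put
\[
h_0(w)=\max\Big\{0,\ \|w\|_\infty-1,\ \max_kc_k(|w_k|-b_k)\Big\},\qquad h(w)=\min_v\Big\{h_0(v)+\frac{\|v-w\|^2}{2\epsilon}\Big\}.
\]
The function $h_0$ is convex and $1$-Lipschitz. So $h$ is convex, $1$-Lipschitz and $(1/\epsilon)$-smooth, with $h_0-\epsilon/2\le h\le h_0$. Also, $h(w)$ and $\nabla h(w)$ depend only on the values of $h_0$ within distance $\epsilon$ of $w$.

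The cost $f=h\circ\Psi$ has $f^*=0$. It satisfies Assumptions~\ref{as:smooth} and~\ref{as:box} with $L=2^{\cO(p^3)}$, $x^0=0$ and $\cX=[-2,2]^p$. Let
\[
A_k=\{x:|\Psi_j(x)|\le2b_j\text{ for all }j\ge k\},\qquad A_{p+1}=\R^p .
\]
If $f(x)\le\epsilon$, then $h_0(\Psi(x))\le2c_0\le c_jb_j$ for all $j$, so $x\in A_1$.

Call $x$ \emph{$k$-open} if $x\in A_{k+1}$ or $\|x\|_\infty>1/2$. This property does not depend on $\phi_k$. Suppose $x$ is not $k$-open, so that $|\Psi_j(x)|>2b_j$ for some $j>k$. Within distance $\epsilon$ of $\Psi(x)$, the terms of $h_0$ that involve $w_k$ are at most $c_k$, while $c_j(|w_j|-b_j)\ge2c_{j-1}-\epsilon\ge c_k$. The former terms can therefore be dropped, and the answer at $x$ does not depend on $\phi_k$.

\emph{(iii) A likely event.} Count the output as a last query, so that there are fewer than $2^p$ queries. In steps (iii) and (iv), distances are measured in $\|\cdot\|_\infty$. We claim that the following holds with probability at least $1-9p2^{-p}$.
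\begin{quote}
$(\ast)$ For each $k$, every query $x$ with $\|x\|_\infty\le1/2$ and $|\Psi_k(x)|\le4b_k$ is within $l_k$ of an earlier $k$-open query.
\end{quote}
Fix $k$, the algorithm's randomness, and all $\phi_j$ with $j\ne k$. At each $k$-open query, reveal the $p+1$ coefficients of $\phi_k$ at that point. By (ii), the revealed coefficients determine the next query $x$. If no earlier $k$-open query is within $l_k$ of $x$, then none of its coefficients has been revealed. The inequality $|\Psi_k(x)|\le4b_k$ confines the coefficient multiplied by $a_k$ to an interval of length $8\rho$. For $\|x\|_\infty\le1/2$, this has probability at most $9\rho$. A union bound over $k$ and the queries proves the claim.

\emph{(iv) Counting queries.} Assume $(\ast)$. We show by downward induction on $k$ that if a query $x\in A_k$ has $\|x\|_\infty\le1/2-3l_k$, then at least $2^{p+1-k}$ queries lie within $3l_k$ of $x$. The case $k=p+1$ is trivial.

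For $k\le p$, let $x'$ be the earliest $k$-open query within $b_k$ of $x$. It exists, because $x$ itself qualifies. Then $|\Psi_k(x')|\le4b_k$, so $(\ast)$ gives a still earlier $k$-open query $x''$ within $l_k$ of $x'$. By the choice of $x'$,
\[
b_k<\|x''-x\|_\infty\le2l_k .
\]
In particular $\|x''\|_\infty\le1/2-3l_{k+1}$, so $x''\in A_{k+1}$. Apply the induction hypothesis to $x$ and $x''$. Their neighborhoods of radius $3l_{k+1}=3\rho b_k$ are disjoint and lie within $3l_k$ of $x$. This completes the induction.

A successful output lies in $A_1$ and so has norm at most $1/4$. It would force $2^p$ queries. Hence the success probability is at most $9p2^{-p}$.

\emph{(v) Finite families.} Each random coefficient has a label of $\lambda=\cO(p^3)$ bits and a value of $2p$ bits. Simulating the algorithm and checking its output reads at most $Q=2^pp(p+1)$ coefficients. So the success probability is unchanged if the coefficients are only $Q$-wise independent. A uniformly random polynomial of degree less than $Q$ over the field with $2^\lambda$ elements supplies such coefficients from $s=Q\lambda=\cO(p^52^p)$ bits. Identify these bit strings with $\Theta=\{0,s^{-1/2}\}^s$. Any two Jacobians differ by $\cO(p^3\rho)\le s^{-1/2}$, so $K=2$ is admissible. This proves (a).

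For (b), generate the coefficients by a pseudorandom function with a $p$-bit key, and define $\Theta$ in the same way. Such functions exist if one-way functions do \cite{ggm86,hill}. At a rational point, $\Psi$ and its Jacobian are computable in polynomial time from the coefficients. So are $h$ and $\nabla h$, by convex quadratic programming. A polynomial-time algorithm with non-negligible success probability would therefore distinguish the pseudorandom function from a random one.
\end{proof}

\section{Conclusions}\label{sec:concl}

Learning the direction of descent gives an exponential acceleration in the accuracy whenever some descent field has a short description. It yields polynomial evaluation complexity for hidden convex problems with parametric maps, linear speedup under noise, and polynomial running time for linear families of polynomial fields. The dependence on the number of parameters is optimal up to logarithms, and under a standard cryptographic assumption efficient computation requires further structure. We leave open whether unknown quadratic maps admit a polynomial-time method, and whether exact averaging can be replaced by one gossip step per iteration.

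\begin{thebibliography}{99}\small
\bibitem{yi} X.~Yi, S.~Zhang, T.~Yang and K.~H. Johansson, Zeroth-order algorithms for stochastic distributed nonconvex optimization, arXiv:2106.02958, 2021.
\bibitem{zb} S.~Zhang and C.~P. Bailey, Accelerated zeroth-order algorithm for stochastic distributed nonconvex optimization, arXiv:2109.03224, 2021.
\bibitem{yuan} Y.~Yuan, M.~Li, J.~Liu and C.~Tomlin, On the Powerball method: variants of descent methods for accelerated optimization, \emph{IEEE Control Systems Letters} 3, 2019.
\bibitem{xia} Y.~Xia and X.-T. Yuan, On global joint lower bounds in zeroth-order nonconvex optimization, arXiv:2610.19652, 2026.
\bibitem{protasov} V.~Yu. Protasov, Algorithms for approximate calculation of the minimum of a convex function from its values, \emph{Mathematical Notes} 59, 1996.
\bibitem{kerger} P.~Kerger, Closing the oracle-complexity gap in derivative-free convex optimization: a near-quadratic lower bound from exact function values, arXiv:2607.13335, 2026.
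\bibitem{lv} J.~C.~H. Lee and P.~Valiant, Optimizing star-convex functions, \emph{FOCS}, 2016.
\bibitem{rusciano} A.~Rusciano, A Riemannian corollary of Helly's theorem, arXiv:1804.10738.
\bibitem{cmb} C.~Criscitiello, D.~Mart\'inez-Rubio and N.~Boumal, Open problem: polynomial linearly-convergent method for geodesically convex optimization?, \emph{COLT}, 2023.
\bibitem{fhh} I.~Fatkhullin, N.~He and Y.~Hu, Stochastic optimization under hidden convexity, arXiv:2401.00108.
\bibitem{longtails} A.~Tyurin, Q.~Pham, V.~Khrulkov and I.~Oseledets, LongTails: automated research in optimization, arXiv:2611.13872, 2026.
\bibitem{ggm08} G.~J. Gordon, A.~Greenwald and C.~Marks, No-regret learning in convex games, \emph{ICML}, 2008.
\bibitem{pr} C.~H. Papadimitriou and T.~Roughgarden, Computing correlated equilibria in multi-player games, \emph{J. ACM} 55, 2008.
\bibitem{evi} B.~H. Zhang, I.~Anagnostides, E.~Tewolde, R.~E. Berker, G.~Farina, V.~Conitzer and T.~Sandholm, Expected variational inequalities, \emph{ICML}, 2025.
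\bibitem{ahunbay} M.~\c{S}. Ahunbay, First-order (coarse) correlated equilibria in non-concave games, preprint, 2024.
\bibitem{zafs} B.~H. Zhang, I.~Anagnostides, G.~Farina and T.~Sandholm, Efficient $\Phi$-regret minimization with low-degree swap deviations in extensive-form games, \emph{NeurIPS}, 2024.
\bibitem{cmo} A.~Cutkosky, H.~Mehta and F.~Orabona, Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion, \emph{ICML}, 2023.
\bibitem{kny} I.~Komargodski, M.~Naor and E.~Yogev, White-box vs.\ black-box complexity of search problems: Ramsey and graph property testing, \emph{J. ACM} 66, 2019.
\bibitem{rs} H.~Ravanbakhsh and S.~Sankaranarayanan, Learning control Lyapunov functions from counterexamples and demonstrations, \emph{Autonomous Robots} 43, 2019.
\bibitem{hklm} M.~Hopkins, D.~Kane, S.~Lovett and G.~Mahajan, Point location and active learning: learning halfspaces almost optimally, \emph{FOCS}, 2020.
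\bibitem{catoni} O.~Catoni, Challenging the empirical mean and empirical variance: a deviation study, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 48, 2012.
\bibitem{kt} J.~T. Kent and D.~E. Tyler, Maximum likelihood estimation for the wrapped Cauchy distribution, \emph{J. Applied Statistics} 15, 1988.
\bibitem{vershynin} R.~Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.
\bibitem{vaidya} P.~M. Vaidya, A new algorithm for minimizing convex functions over convex sets, \emph{Mathematical Programming} 73, 1996.
\bibitem{duchi} J.~C. Duchi, M.~I. Jordan, M.~J. Wainwright and A.~Wibisono, Optimal rates for zero-order convex optimization: the power of two function evaluations, \emph{IEEE Trans. Inform. Theory} 61, 2015.
\bibitem{trefethen} L.~N. Trefethen, \emph{Approximation Theory and Approximation Practice}, SIAM, 2013.
\bibitem{ggm86} O.~Goldreich, S.~Goldwasser and S.~Micali, How to construct random functions, \emph{J. ACM} 33, 1986.
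\bibitem{hill} J.~H{\aa}stad, R.~Impagliazzo, L.~A. Levin and M.~Luby, A pseudorandom generator from any one-way function, \emph{SIAM J. Computing} 28, 1999.
\end{thebibliography}

\appendix
\section*{Appendix: Proof of Lemma~\ref{lem:test}}

\begin{proof}
\emph{(i) The weights.} Choose a nonzero subspace $W$ that maximizes $\#\{i:v_i\in W\}/\dim W$ and has least dimension among the maximizers. Let $d=\dim W$, and renumber so that $W$ contains exactly $v_1,\dots,v_{N'}$. Then $N'/d\ge N/(p+1)$, and Fact~\ref{f:tyler} applies to these vectors. Let $P$ and $u_i$ be as in that fact. Take $\lambda_i$ proportional to $1/\|Pv_i\|$ for $i\le N'$, and zero otherwise. From now on $i$ ranges over $[N']$.

Define $b\in\R^d$ by $\ip{b}{Pv}=\ip{\zeta}{v}$ for $v\in W$. Every linear functional of $b$ can then be measured. The numbers $m_i=\ip{b}{u_i}$ have the same signs as $\ip{\zeta}{v_i}$. By hypothesis, their mean is at least the known number
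\[
\mu_0=\frac{\epsilon}{2N'}\sum_i\frac1{\|Pv_i\|}>0 .
\]
Put $\|z\|_*=\frac1{N'}\sum_i|\ip{z}{u_i}|$ and $\mu=\|b\|_*\ge\mu_0$. Isotropy gives $\|z\|^2=\frac d{N'}\sum_i\ip{z}{u_i}^2\le d\|z\|\|z\|_*$. Hence
\begin{equation}\label{eq:norms}
\|z\|_*\le\|z\|\le d\|z\|_*,\qquad m_i\le d\mu .
\end{equation}

The test first draws $k\in[d]$ with $\Pr(k\ge j)=1/j$ for $j\in[d]$. It sets $q=\lceil C\ell k\rceil$, where $C$ is a large absolute constant, and $\vartheta=\mu_0/100$. It then makes at most $2q$ measurements in two stages. Since $\E k\le1+\ln d$, the expected number of measurements is as claimed.

\emph{(ii) A coarse estimate of $b$.} Let $\|z\|_*\le1$, $t=\sqrt{2\ln d}$, and let $g$ be standard Gaussian. By isotropy and \eqref{eq:norms},
\[
\ip{g}{z}=\frac d{N'}\sum_i\ip{g}{u_i}\ip{u_i}{z}\le dt+\frac{d^2}{N'}\sum_i\big(|\ip{g}{u_i}|-t\big)_+ .
\]
Each positive part has expectation at most $e^{-t^2/2}=1/d$. So the unit ball of $\|\cdot\|_*$ has Gaussian width at most $d(t+1)=\cO(d\sqrt\ell)$. By Fact~\ref{f:mstar}, for $C$ large there is a matrix $\Gamma$ with at most $q$ orthonormal rows such that
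\[
\|z\|\le\frac{d\|z\|_*}{400\sqrt k}\qquad\text{for all }z\in\ker\Gamma .
\]
Measure $\Gamma b$ with Euclidean error at most $\vartheta$. The result equals $\Gamma b'$ for some $b'$ with $\|b'-b\|\le\vartheta$. Let $\hat b$ minimize $\|\cdot\|_*$ subject to $\Gamma\hat b=\Gamma b'$. Then $\hat b-b'\in\ker\Gamma$ and $\|\hat b-b'\|_*\le2\|b'\|_*\le4\mu$. So the residual $y=b-\hat b$ satisfies
\begin{equation}\label{eq:residual}
\|y\|\le\frac{d\mu}{100\sqrt k}+\vartheta\le\frac{d\mu}{50\sqrt k}.
\end{equation}

\emph{(iii) Certifying signs.} Draw independent standard Gaussian vectors $g_1,\dots,g_q\in\R^d$. Measure each $\ip{g_j}{b}$, and hence $\ip{g_j}{y}$, accurately enough to obtain numbers $\hat m_i$ and $\hat r$ within $\vartheta$ of
\[
\ip{\hat b}{u_i}+\frac1q\sum_j\ip{g_j}{y}\ip{g_j}{u_i}\qquad\text{and}\qquad\Big(\frac1q\sum_j\ip{g_j}{y}^2\Big)^{1/2},
\]
respectively. Return
\[
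\mathcal I=\{i:\hat m_i\ge2\hat r/\sqrt k+3\vartheta\}.
\]
The summands above have means $\ip{y}{u_i}$ and $\|y\|^2$, and subexponential norms $\cO(\|y\|)$ and $\cO(\|y\|^2)$. Fix $i$ and $k$. By Bernstein's inequality, for $C$ large, with probability at least $1-e^{-\ell}$,
\begin{equation}\label{eq:good}
|\hat m_i-m_i|\le\|y\|/\sqrt k+\vartheta,\qquad\|y\|/2-\vartheta\le\hat r\le2\|y\|+\vartheta .
\end{equation}
On this event, $i\in\mathcal I$ implies $m_i\ge0$. This proves part (i) of the lemma.

\emph{(iv) The expected size of $\mathcal I$.} On the event \eqref{eq:good}, we have $i\in\mathcal I$ whenever $m_i\ge5\|y\|/\sqrt k+6\vartheta$. By \eqref{eq:residual} and $k\le d$, this holds if $m_i\ge d\mu/(4k)$.

Let $m_i\ge\mu/4$. The integer $j_i=\lceil d\mu/(4m_i)\rceil$ is at most $d$, and by \eqref{eq:norms} it is at most $5d\mu/(4m_i)$. Therefore
\[
\Pr(i\in\mathcal I)\ge\frac12\Pr(k\ge j_i)\ge\frac{2m_i}{5d\mu}.
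\]
Since $\sum_im_i\ge0$, the positive $m_i$ sum to at least $N'\mu/2$. Those below $\mu/4$ contribute at most $N'\mu/4$. Summing over the others gives
\[
\E|\mathcal I|\ge\frac{2}{5d\mu}\cdot\frac{N'\mu}{4}=\frac{N'}{10d}\ge\frac{N}{10(p+1)}.\qedhere
\]
\end{proof}

\end{document}
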